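# The Cost of Acceptance-Rate Adaptation in Short-Chain Accuracy Diagnostics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short parallel Markov chains can expose the errors of a variational approximation. The diagnostic TADDAA runs such chains for order $d^{1/3}$ iterations while tuning their step size toward a target acceptance rate. We ask whether the tuning changes the number of iterations required, and show that it does. Suppose the adaptation gain decays as $t^{-\kappa}$. From an overdispersed start, the Metropolis-adjusted Langevin algorithm (MALA) then needs $d^{1/(3-\kappa)}$ iterations, up to logarithms, on every well-conditioned Gaussian target. The exponent is sharp, and equals $2/5$ for the gain used by TADDAA. On isotropic targets, the exponent is at most $1/3$ if adaptation is switched off, or if MALA is replaced by the Barker proposal. The same mechanism can reverse the sign of the error of an exact mean-field approximation, so that the reported lower bound is twice the true error.

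## 1 INTRODUCTION

Variational approximations are cheap to compute, but their accuracy is hard to assess. Wang, Kasprzak and Huggins (2023) proposed TADDAA, which starts $N$ Markov chains from the approximation and measures how far each posterior summary moves. Their Condition 1 requires the error of the summary to shrink without changing sign. Under that condition, the movement is a lower bound on the initial error.

TADDAA takes two ingredients from optimal scaling theory (Roberts and Rosenthal, 1998). One is the run length, of order $d^{1/3}$ for MALA and Barker. The other is the acceptance rate toward which the step size is adapted. That theory concerns stationary chains with a fixed step size, whereas TADDAA consists entirely of an adaptive burn-in. Are the two ingredients compatible?

Existing theory leaves this open. Christensen et al. (2005) showed that MALA started at the mode of a Gaussian needs step size $d^{-1/2}$, and Kuntz et al. (2018) extended their scaling limit. Jourdain et al. (2014) found that a constant acceptance rate is a good transient strategy for random walk Metropolis. For MALA, they found that the appropriate scaling depends on the sign of a moment of the current distribution. These MALA limits, like the lower bounds of Lee et al. (2021) and Wu et al. (2022), use step sizes chosen in advance.

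Ergodicity theorems for adaptive chains (Atchadé, 2006; Roberts and Rosenthal, 2007) do not give the dimension dependence of burn-in. Robnik and Seljak (2026) avoid the issue by warming up without Metropolis adjustment. Livingstone and Zanella (2022) proved that Barker is more robust to mistuning than MALA and observed that it adapts faster, although both have the same stationary exponent (Vogrinc et al., 2023).

In this paper, we determine the burn-in exponent of the adapted algorithm. Acceptance-rate feedback holds MALA near the biased equilibrium of its own unadjusted proposal. The chain escapes only through the oscillation of the step size and through random fluctuations, and balancing these two effects gives $d^{1/(3-\kappa)}$. To our knowledge, this exponent and the resulting polynomial separation between adapted MALA and adapted Barker are new.

## 2 PRELIMINARIES

Write $\ell=\log d$. All limits are as $d\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $d$ or $t$.

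**Target and initialization.** TADDAA preconditions by the covariance of the approximation. We work in the resulting coordinates and take
$$\hat\pi^{(0)}=\mathcal N(0,I_d),\qquad \pi=\mathcal N(0,A^{-1}),$$
where the eigenvalues of $A$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. The start is *overdispersed* if $\lambda_->1$. It is the KL-optimal mean-field approximation if $A$ has unit diagonal.

**Kernels and adaptation.** We consider Hamiltonian Monte Carlo (HMC) with a fixed number $L$ of leapfrog steps of size $\sqrt h$. MALA is the case $L=1$. We also consider the Barker proposal with variance parameter $h$.

The chains $X_1^{(t)},\dots,X_N^{(t)}$ start independently from $\hat\pi^{(0)}$ and have common marginal law $\hat\pi^{(t)}$. With $\bar\alpha_t$ the average of their acceptance probabilities,
$$\log h_{t+1}=\log h_t+\gamma_t(\bar\alpha_t-a),\qquad \gamma_t=\gamma_0(t+1)^{-\kappa}.\tag{1}$$
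We fix $a,\kappa\in(0,1)$ and $\gamma_0>0$, and assume $d^{-1/2}\le h_0\le Cd^{-1/3}$. This includes the TADDAA settings, which have $\kappa=1/2$.

**Measuring the error.** Chain $j$ estimates the average marginal variance with error
$$\mathcal E_j^{(t)}=\big(|X_j^{(t)}|^2-\operatorname{tr}A^{-1}\big)/d .$$
At stationarity this is of order $d^{-1/2}$. For an overdispersed start, define the *burn-in time*
$$\tau=\min\{t:\max_j\mathcal E_j^{(t)}\le \ell^3d^{-1/2}\}.$$

## 3 BURN-IN OF THE ADAPTED CHAINS

We first describe the mechanism informally. For MALA on a standard Gaussian, put $\delta=|x|^2/d-1$. In high dimension, a proposal is accepted essentially when it decreases $|x|$. This happens when $h<H:=4\delta/(1+\delta)$, and $H$ is exactly the step size whose unadjusted equilibrium has variance $1+\delta$.

Rule (1) drives $h$ up to $H$, where the drift toward $\pi$ vanishes. The step size then oscillates around $H$ with relative amplitude $\gamma_t$, as in the chattering of sliding-mode control (Utkin, 1992). Hence $\dot\delta\asymp-\gamma_t\delta^2$, and $\delta\asymp t^{\kappa-1}$. Random fluctuations lower $\delta$ by about $\sqrt{\delta/d}$ per iteration, so they take over when $t^{3-\kappa}\asymp d$. Proofs of the following statements are in Appendix B.

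### 3.1 MALA and HMC

Put $T_-=\lfloor d^{1/(3-\kappa)}/\ell\rfloor$ and $T_+=\lceil d^{1/(3-\kappa)}\ell\rceil$.

**Theorem 1.** *Run adapted MALA or HMC from an overdispersed start, with any number $N=N(d)$ of chains.*

*(a) W.h.p., for all $t\le T_-$,*
$$\mathcal E_1^{(t)}\ge \frac{c}{t^{1-\kappa}+\ell^{1/(1-\kappa)}}.$$
*Consequently $\min_{t\le T_-}\|\hat\pi^{(t)}-\pi\|_{\rm TV}\to1$.*

*(b) Suppose adaptation is stopped at a deterministic time $T\in[\ell^C,T_-]$. Then w.h.p. $\mathcal E_1^{(t)}\ge cT^{\kappa-1}$ for a further $\exp(c\,d\,T^{-3(1-\kappa)})$ iterations.*

Thus, with $\kappa=1/2$, a run of length $T\asymp d^{1/3}$ ends asymptotically singular to the posterior. Keeping its tuned step size then costs at least $e^{c\sqrt d}$ further iterations. The next result shows that the exponent is sharp and that adaptation causes the delay.

**Theorem 2.** *Let $A=\lambda I$ with $\lambda>1$ fixed, let $N$ be fixed, and use MALA or HMC.*

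*(a) Suppose $a>1/2$ and $aN\notin\mathbb Z$. Under (1), w.h.p. $T_-<\tau\le T_+$, and*
$$ct^{\kappa-1}\le\mathcal E_j^{(t)}\le Ct^{\kappa-1}\qquad\text{for all }j\text{ and }\ell^C\le t\le T_-.$$

*(b) With a constant step size $h\asymp d^{-1/3}$, w.h.p. $\tau\le Cd^{1/3}\ell$.*

The conditions in (a) hold for the standard rates $0.574$ and $0.651$, both for a single chain and for the $N=386$ used by Wang et al. (2023).

**Remark 1.** During the slow phase, the acceptance rate averaged over $[t,2t]$ is $a+o(1)$, by (7) below. It therefore gives no warning. Square-summable gains, which require $\kappa>1/2$, make the exponent worse than $2/5$.

### 3.2 The Barker Proposal

**Theorem 3.** *Let $A=\lambda I$ with $\lambda>1$ fixed, let $N$ be fixed, and let $h_0\asymp d^{-1/3}$. For every $a,\kappa\in(0,1)$, the adapted Barker chains satisfy $\tau\le d^{1/3}\ell^4$ w.h.p.*

The difference comes from a correlation. For MALA, the log acceptance ratio is a multiple of the change in $|x|^2$, so feedback can cancel the entire drift. For Barker, the squared correlation of these quantities tends to $3/5$. At least $2/5$ of the drift per accepted move survives, to leading order.

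### 3.3 Mean-Field Approximations

A mean-field approximation of a Gaussian underestimates the marginal variances. However, it overestimates $\mathbb E|\nabla\log\pi|^2$, and this is the quantity that adaptation nearly conserves.

**Theorem 4.** *Suppose $A$ has unit diagonal and $\|A-I\|_{\rm op}\to0$. Suppose $\omega=\|A-I\|_F^2/d$ satisfies $d^{-1/5}\le\omega\le d^{-\epsilon}$ for a fixed $\epsilon>0$. Run adapted MALA or HMC with $\kappa=1/2$ and $N$ fixed. If $\omega^{-1}\ll T\ll(\omega\ell)^{-2}$, then for every $j$, in probability,*
$$\mathcal E_j^{(0)}/\omega\to-1,\qquad \mathcal E_j^{(T)}/\omega\to+1 .$$

For example, when $\omega=d^{-1/5}$ this range contains both prescribed run lengths: order $d^{1/3}$ for MALA and order $d^{1/4}$ for HMC.

Take the functional of interest to be the median of $|X|^2/d$. Its error changes sign, so Condition 1 fails. The endpoints of TADDAA's quantile interval are order statistics of the $N$ chains, shifted by the initial median. Its reported lower bound is therefore $2+o_P(1)$ times the true absolute error.

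**Remark 2.** The Langevin diffusion does not overshoot here. If $\lambda_i$ are the eigenvalues of $A$, its average variance error is $d^{-1}\sum_i(1-\lambda_i^{-1})e^{-\lambda_it}$. The derivative is $d^{-1}\sum_i(1-\lambda_i)(e^{-\lambda_it}-e^{-t})\ge0$, so the error increases to zero.

## 4 CONCLUSION AND LIMITATIONS

Tuning to the optimal acceptance rate can lengthen burn-in by a power of the dimension and can invalidate a short-chain diagnostic. Our results give a new reason for the preference of Wang et al. (2023) for Barker.

All our targets are Gaussian, and HMC uses a fixed number of leapfrog steps. The upper bounds concern isotropic targets and the hitting time $\tau$; we do not prove total variation upper bounds. Logarithmic factors are not optimized. Finally, the variance errors above tend to zero, although they are large relative to the posterior spread of $|X|^2/d$.

# Supplementary Materials

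## A METROPOLIS–HASTINGS KERNELS

Write $\langle f\rangle=d^{-1}\sum_if_i$. Products and quotients of vectors are coordinatewise.

**MALA and HMC.** The following Gaussian formulas are classical (see Bou-Rabee and Sanz-Serna, 2018). Use an eigenbasis of $A$ with $\lambda_1\le\dots\le\lambda_d$. The proposal is
$$Y_i=\beta_ix_i+\sqrt h\,U_i\xi_i,\qquad \xi\sim\mathcal N(0,I),$$
where $\beta_i$ and $U_i$ are the Chebyshev polynomials $T_L$ and $U_{L-1}$ evaluated at $1-h\lambda_i/2$.

Put $v_i=\lambda_ix_i^2$, $p_i=\lambda_iU_i^2=L^2\lambda_i+O(h)$ and $S_i(h)=(1-h\lambda_i/4)^{-1}$. Then
$$\lambda_iY_i^2=\beta_i^2v_i+hp_i+\zeta_i,\qquad \beta_i^2=1-hp_i/S_i(h),\tag{2}$$
with $\zeta_i=2\sqrt h\,\beta_iU_i\lambda_ix_i\xi_i+hp_i(\xi_i^2-1)$. Thus $S(h)$ is the equilibrium mean of $v$ for the unadjusted proposal.

Leapfrog conserves the squared momentum plus $v_i/S_i(h)$ in each coordinate. Hence the acceptance probability is
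$$\alpha=\min\{1,e^{-hd\Delta/8}\},\qquad \Delta=g(Y)-g(x),\qquad g=\langle\lambda(v-1)\rangle.\tag{3}$$

**Barker.** For the target $\mathcal N(0,I)$, the proposal is $Y=x+w$. The $w_i$ are independent, with density $1-\tanh(w_ix_i/2)$ relative to $\mathcal N(0,h)$. Direct substitution gives $\alpha=\min\{1,e^\Lambda\}$, where
$$\Lambda=\sum_ir_i,\qquad r_i=\log\cosh(w_ix_i/2)-\log\cosh(w_iY_i/2).$$

## B PROOFS

We use two normal approximation bounds. Consider a sum of independent centered vectors in dimension one or two, with identity covariance. Suppose the third absolute moments of the summands total at most $\varepsilon$. Then probabilities of convex sets are within $C\varepsilon$ of their Gaussian values (Bentkus, 2005). In dimension one, so are expectations of 1-Lipschitz functions (Chen et al., 2011, Chapter 4).

We write $\mathbb E_t$ for expectation given the history before the proposals at time $t$.

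### B.1 A Pathwise Approximation

Fix $h_*$ so small that, for $h\le h_*$, we have $S_i(h)\le2$ and $p_i\asymp1$, and $\beta_i^2\le1-ch$ is nonincreasing in $i$. Put $C_0=\max(\lambda_+,2)+1$ and
$$\|e\|=\max_k\Big|d^{-1}\sum_{i\le k}e_i\Big|.$$
Summation by parts gives $\|\beta^2e\|\le(1-ch)\|e\|$. It also gives $|\langle\phi(\lambda)e\rangle|\le C\|e\|$ whenever $\phi$ has bounded $C^1$ norm. If $h\le h_*$ and $\langle v\rangle\le C_0$, Bernstein's inequality gives
$$\mathbb P(\|\zeta\|>y)\le Cd\exp\{-cd\min(y^2,y)/h\}.\tag{4}$$

Call a chain *good* if $\|v^{(0)}-\lambda\|\le\ell/\sqrt d$ and, for all $t\le\sqrt d$:

- the uniform variable deciding acceptance exceeds $1/d$;
- $\|\zeta\|\le\ell\sqrt{h_t/d}$ whenever $h_t\le h_*$ and $\langle v\rangle\le C_0$.

Each chain is good with probability $1-O(d^{-1/2})$. By (3), a good chain has $\alpha=1$ if $\Delta\le0$. It has $\alpha\le1/d$ and rejects if $\Delta\ge8\ell/(hd)$.

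For each chain, start $\bar v$ at $\lambda$ and replace it by $\beta^2\bar v+hp$ whenever that chain accepts. Put $e=v-\bar v$.

**Lemma 1.** *Let $t_0\le t\le\sqrt d$ and $h_0,\dots,h_t\le h_*$. At time $t$, a good chain satisfies*
$$\|e\|\le C\ell d^{-1/2}\Big(\sqrt{1+t_0}+\max_{t_0\le n<t}h_n^{-1/2}\Big),\tag{5}$$
$$\Delta/h=\big\langle\lambda p\,(1-\bar v/S(h))\big\rangle+O\big(\|e\|+\ell/\sqrt{dh}\big).\tag{6}$$
*An empty maximum is zero.*

*Proof.* Use induction on $t$. Each $\bar v_i$ is a convex combination of $\lambda_i$ and the $S_i(h_n)$. So (5) with $t_0=t$ ensures $\langle v\rangle\le C_0$. An accepted move then replaces $\|e\|$ by at most $(1-ch)\|e\|+\ell\sqrt{h/d}$.

For an accepted step $n$, let $\Pi_n$ be the product of the factors $1-ch$ over later accepted steps. Telescoping gives $\sum h_n\Pi_n\le1/c$. To bound $\sum\sqrt{h_n}\Pi_n$, use Cauchy–Schwarz for $n<t_0$, and extract the largest $h_n^{-1/2}$ for $n\ge t_0$. This proves (5), and (6) follows from (2). ∎

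Finally, if $|\log h_n|\le C\ell$ on $[t,t']$, summing (1) by parts gives
$$\sum_{t\le n<t'}(\bar\alpha_n-a)=O(\ell/\gamma_{t'}).\tag{7}$$

### B.2 Proof of Theorem 1

W.h.p. chain 1 is good and, by Markov's inequality, so are all but an $o(1)$ fraction of the chains. Work on this event. If every good chain has $\Delta\le0$, then $\log h$ increases by at least $(1-a)\gamma_t/2$. If every good chain has $\alpha\le1/d$, it decreases.

**Step 1: $\max_{t\le\sqrt d}h_t=o(1)$.** Take a large constant $M$ and any fixed $\eta\le h_*/M$. Suppose $h$ first exceeds $M\eta$ at a time $t'\le\sqrt d$. Consider the final uninterrupted run with $h\ge\eta$ before $t'$. Since $\bar v\ge1$, Lemma 1 gives, during this run,
$$ch-Cg-o(1)\le\Delta/h\le Ch-cg+o(1).$$

As $h_0\to0$, the starting time of the run diverges. The gain is then $o(1)$, so the run begins with a diverging number of steps having $h\le2\eta$. In each of them, a good chain with $g\ge C\eta$ lowers $g$ by $c\eta^2$. The total increase of $g$ during the run is at most $8\ell/(\eta\sqrt d)=o(1)$.

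At time $t'-1$, every good chain therefore has $g\le C'\eta$, while $h\ge M\eta/2$. For large $M$ they all have $\alpha\le1/d$, so $h$ decreases. This is a contradiction.

**Step 2: a lower barrier.** Choose a constant $b_0\in(0,h_*]$ with $S_i(b_0)\le\lambda_-$ for all $i$. Define
$$b_{t+1}=b_t-Kh_t(b_t-h_t)_+ .$$
We have
$$\beta^2S(b)+hp-S(b)=\tfrac14h\lambda pS(b)(h-b),$$
and $S(b)-S(b')\ge\lambda(b-b')/4$ for $0\le b'\le b$. For a large constant $K$, induction therefore gives $\bar v^{(t)}\ge S(b_t)$ for every chain. By (6), whenever $h_t\le e^{-\gamma_t}b_t$, every good chain satisfies
$$\Delta/h_t\le-c\gamma_tb_t+C\big(\|e\|+\ell/\sqrt{dh_t}\big).\tag{8}$$

**Step 3: reaching the barrier.** Let $t_1$ be the first time with $h_t>e^{-\gamma_t}b_t$, and let $t_*=C\ell^{1/(1-\kappa)}$. Suppose $h$ has increased at every step up to a time $1\le t\le\min(t_1,t_*)$. Then $b_t\ge h_{t-1}$ and $b_t\ge b_0(1-Kth_{t-1})$, so $b_t\ge c/t_*$.

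The error in (8) is $O(\ell d^{-1/4})$. Hence (8) is negative if $t<t_1$, including at $t=0$, and $\log h$ keeps increasing by $c\gamma_t$. Step 1 now forces $t_1<t_*$. Also $h_{t_1}\ge cb_{t_1}\ge c'/t_*$, so $t_1\to\infty$.

**Step 4: following the barrier.** We claim that, for $t_1\le t\le T_-$,
$$h_t\ge e^{-2\gamma_t}b_t,\qquad 1/b_t\le C(t_*+t^{1-\kappa}).\tag{9}$$
The first inequality implies $1/b_{t+1}\le1/b_t+C\gamma_t$, which sums to the second.

Suppose both hold up to time $t$. By (5) with $t_0=t_1$, the ratio of the error in (8) to $\gamma_tb_t$ is at most
$$C\ell d^{-1/2}t^\kappa(t_*+t^{1-\kappa})^{3/2}\le C\ell\,(T_-^{3-\kappa}/d)^{1/2}=o(1).\tag{10}$$
If $h_t\le e^{-\gamma_t}b_t$, it follows that $h_{t+1}\ge e^{(1-a)\gamma_t/2}h_t$. Otherwise $h_{t+1}\ge e^{-(1+a)\gamma_t}b_t$. Since $b$ is nonincreasing and $\gamma_{t+1}/\gamma_t\to1$, both cases give the first inequality at time $t+1$.

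Now $\mathcal E=\langle(v-1)/\lambda\rangle\ge b_t/4-C\|e\|$, which proves the bound in (a). Under $\pi$, $\mathcal E=O_P(d^{-1/2})$, so the total variation statement follows.

**Step 5: stopping adaptation.** By (9), we may take $b=cT^{\kappa-1}\le\min(b_T,h_T)$, and $\|e^{(T)}\|=o(b)$. With $h\equiv h_T$, the bound $\bar v\ge S(b)$ holds forever.

For a small constant $c'$, as long as every subsequent step has $\|\zeta\|\le c'hb$, we have $\|e\|\le Cc'b$ and $\mathcal E\ge b/8$. By (4), this condition fails with probability at most $Cde^{-cdb^3}$ per step. Since $db^3$ grows polynomially in $d$, a union bound proves (b). ∎

### B.3 Proof of Theorem 2

Rescale $x$ and $h$ so that the target is $\mathcal N(0,I)$. Then $g=\delta:=|x|^2/d-1=\lambda\mathcal E$. The conditional mean and variance of $\Delta$ are
$$m=\tfrac14hp(1+\delta)(h-H),\qquad s^2=\frac{4\beta^2hp(1+\delta)+2h^2p^2}{d},$$
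where $H=4\delta/(1+\delta)$. For $-1/2\le\delta\le C_0$ and $h\le h_*$, we have $s^2\asymp h/d$. Rotating $x$ onto the diagonal makes $\Delta$ an average of i.i.d. variables. The normal approximation bounds thus apply with $\varepsilon=Cd^{-1/2}$.

W.h.p. all $N$ chains are good. The lower bounds in (a) then follow from Theorem 1.

#### B.3.1 The oscillating phase

Put $t_2=\lceil t_*^{1/(1-\kappa)}\rceil$. Consider the windows $[t,2t)$ with $t=2^kt_2$ and $2t\le T_-$. By (9) and (10), throughout a window all $\delta_j$ are positive, $h\ge ct^{\kappa-1}$, and $\ell/\sqrt{dh}=o(\gamma_th)$.

Call a step *clean* if no chain has $0<\Delta<8\ell/(hd)$. Under the preceding conditions, normal approximation bounds the conditional probability of an unclean step by
$$C\ell(dh^3)^{-1/2}+Cd^{-1/2}\le d^{-c}.$$
Markov's inequality and a union bound show that, w.h.p., every window has $o(t)$ unclean steps. At a clean step, $\bar\alpha$ is within $1/d$ of a multiple of $1/N$. Since $aN\notin\mathbb Z$, $\log h$ then changes by at least $c\gamma_t$ in absolute value.

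Call a step *active* if some chain has $\alpha>1/d$. By (7), a window contains at least $(a-o(1))t$ active steps. Since $a>1/2$, it contains $ct$ disjoint pairs $(n,n+1)$ of active steps with $n$ clean.

Let $H^*=\max_jH_j$. At an active step, $H^*\ge h-o(\gamma_th)$. Moreover, (2) and the rejection threshold show that one step takes each $H_j$ to a value between
$$\min(H_j,h)-o(\gamma_th)\quad\text{and}\quad H_j+o(\gamma_th).$$
At both steps of a pair, therefore, $H^*\ge\max(h_n,h_{n+1})(1-o(\gamma_t))$. At the step with the smaller step size, $H^*\ge(1+c\gamma_t)h$.

Put $Z=\sum_j\delta_j\asymp H^*$. At that step, the highest chain lowers its $\delta$ by at least
$$ch(H^*-h)\ge \frac{c'Z}{t}\min\{t^\kappa,\,Zt^{1-\kappa}\}.$$
This follows by considering $h\le H^*/2$ and $h>H^*/2$ separately. All upward moves in the window total $O(\ell t^{2-\kappa}/d)=o(t^{\kappa-1})$.

If $Z$ stayed above $z=\max(Z_t/4,Mt^{\kappa-1})$ throughout the window, the downward moves would total at least $cMz$. This is impossible for large $M$. Hence
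$$Z_{2t}\le Z_t/4+2Mt^{\kappa-1}.$$
Iterating, and using the bound on upward moves between dyadic times, gives $Z_t\le Ct^{\kappa-1}$ for $t_2^2\le t\le T_-$.

#### B.3.2 The fluctuation phase

Put $V=(\delta-d^{-1/2})_+^2$ and $u=\max(s,m_-)$, where $m_-=\max(-m,0)$.

**Lemma 2.** *Fix $C_1$, and then a sufficiently small $\eta$. If $d^{-1/2}\le h\le\eta$ and $-1/2\le\delta\le C_0$, then*
$$\mathbb E_tV_{t+1}-V_t\le C\Big(\frac{\delta_+}d+\ell^4d^{-4/3}\Big)-c\,\delta\min(u,h\delta)\,\mathbf 1\{\delta\ge2d^{-1/2},\ m\le C_1s\}.$$

*Proof.* If $h>8\delta_++\ell d^{-1/3}$, then $m\ge ch^2\gg\ell s$. The indicator vanishes, and (3) and (4) give $\mathbb E_t\alpha\le e^{-c\ell^2}$. Cauchy–Schwarz proves the claim in this case.

Assume now that $h\le8\delta_++\ell d^{-1/3}$. If $\delta\le d^{-1/2}$, then $\delta+m\le d^{-1/2}+Ch^2$. So $\mathbb E_tV_{t+1}\le C(h^4+s^2)\le C\ell^4d^{-4/3}$.

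If $\delta>d^{-1/2}$, the drift is at most $2\sqrt V\,\mathbb E_t[\Delta\alpha]+\mathbb E_t[\Delta^2\alpha]$. The function $f(y)=y\min(1,e^{-hdy/8})$ is 1-Lipschitz. Hence, for $G\sim\mathcal N(m,s^2)$,
$$\mathbb E_t[\Delta\alpha]=\mathbb Ef(G)+O(s/\sqrt d).$$
Comparing the Gaussian density at $y$ and $-y$ gives
$$\mathbb Ef(G)=-\mathbb E\big[G_-(1-e^{-kG_-})\big],\qquad k=\frac{hd}8-\frac{2m}{s^2}=\frac{2hp\delta+O(h^3)}{s^2}\ge cd\delta .$$
Thus $\mathbb Ef(G)\le0$. If $m\le C_1s$, then $\mathbb P(G_-\ge u)\ge c$, so
$$\mathbb Ef(G)\le-cu\min(1,d\delta u)\le-c'\min(u,h\delta).$$

Finally,
$$\mathbb E_t[\Delta^2\alpha]\le2m_-^2+Cs^2+C\min\{h^4,(hd)^{-2}\}\le2m_-^2+C's^2,$$
and $s^2\le C(\delta+\ell d^{-1/3})/d$. If $m_->s$, the indicator equals one and $u=m_-\le Ch\delta$. For small $\eta$, the negative term then absorbs $2m_-^2$. ∎

Put $\underline h=d^{-1/3}/\ell$. On the good event, $h_t\ge\underline h/2$ for $t_1\le t\le\sqrt d$. Indeed, as long as this holds, (5) and $\bar v\ge1$ give $\delta_j\ge-C\ell^{3/2}d^{-1/3}$. Whenever $h\le\underline h$, it follows that $hd\Delta\le o(1)$ for every chain, so $h$ increases.

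Let $\tau'$ be the first time $t\ge T_-$ at which $t\ge\min(\tau,T_+)$, or $h\notin[\underline h/2,\eta]$, or some $\delta_j\notin[-1/2,C_0]$. W.h.p. $\tau'=\min(\tau,T_+)$. Put $D=\max_j\delta_j$ and $W=\sum_jV_j$. Before $\tau'$, we have $D\ge\ell^3d^{-1/2}$ and $W\asymp D^2$.

Call a step *live* if some chain has $\mathbb E_t\alpha\ge a/2$. By Chebyshev's inequality, that chain has $m\le C(s+1/(hd))$. The highest chain has the smallest $m$, and also has $m\le Ch^2$. Since $\min(h^2,1/(hd))\le\sqrt{h/d}$, it satisfies $m\le C_1s$.

For this chain, $u\ge c\sqrt{D/d}$ if $h\ge D$, and $u\ge chD$ otherwise. Lemma 2 therefore gives
$$\mathbb E_tW_{t+1}-W_t\le\big(-c\,\mathbf 1_{\rm live}+o(1)\big)\min\{D^{3/2}d^{-1/2},\ \underline hD^2\}.$$
The function $\Phi(W)=\sqrt d\,W^{1/4}+\underline h^{-1}\log(1+dW)$ is concave. Its derivative is comparable to the reciprocal of this minimum, so its drift is at most $-c\mathbf 1_{\rm live}+o(1)$.

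Condition on a history up to $T_-$ with $Z_{T_-}\le CT_-^{\kappa-1}$. Then
$$\Phi(W_{T_-})\le C\sqrt d\,T_-^{(\kappa-1)/2}+C\ell^2d^{1/3}=o(T_+).$$
The expected number of live steps in $[T_-,\tau')$ is thus $o(T_+)$. On the other hand, $\mathbb E_t\bar\alpha_t\le a/2+\mathbf 1_{\rm live}$. By (7), that expected number is at least $\frac a2\mathbb E(\tau'-T_-)-o(T_+)$. Hence $\tau'<T_+$ w.h.p., proving (a).

For (b), Lemma 1 keeps every $\delta_j$ in $[-1/2,C_0]$ up to time $\sqrt d$, w.h.p. Since $s\asymp h^2$, the highest chain always has $m\le C_1s$ and $u\ge chD$ before $\tau$. Lemma 2 gives $\mathbb E_tW_{t+1}\le(1-ch)W_t$. Thus $\mathbb P(\tau>t)\le Cd(1-ch)^t+o(1)$ for $t\le\sqrt d$. ∎

### B.4 Proof of Theorem 3

**Lemma 3.** *Let $(G,\Lambda)$ be jointly normal with means $m,\mu$, covariance $\chi$, and $\operatorname{Var}\Lambda=\sigma^2>0$. Put $k=1+2\mu/\sigma^2$ and $P=\mathbb E\min(1,e^\Lambda)$. Then, for some $q$ between $0$ and $k$,*
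$$\mathbb E[G\min(1,e^\Lambda)]=P\,\{m+\chi(1-q)/2\}.$$

*Proof.* Gaussian integration by parts gives $mP+\chi\mathbb E[e^\Lambda;\Lambda<0]$ for the left side. Reflecting the density gives $\mathbb E[e^\Lambda;\Lambda<0]=J\,\mathbb P(\Lambda>0)$, where $J=\mathbb E[e^{-k\Lambda}\mid\Lambda>0]$. The formula follows with $q=(1-J)/(1+J)$, which has the sign of $k$ and satisfies $|q|<1$.

If $|k|<1$, the law of $\Lambda$ given $\Lambda>0$ is stochastically smaller than the exponential law of rate $(1-k)/2$. So $J$ lies between $1$ and $(1-k)/(1+k)$, which gives $|q|\le|k|$. ∎

Rescale as in B.3, and keep the notation $\delta,\Delta,m,s,V,W,D$ and "live". Put $M_k=\langle x^k\rangle$ and $\delta_4=M_4-6M_2+3$.

**Step 1: moments of a proposal.** In each coordinate, $w$ has Gaussian even moments. Taylor expansion gives
$$\mathbb Ew=-\tfrac12hx+\tfrac18h^2x^3+O(h^3),\qquad \mathbb Ew^3=-\tfrac32h^2x+\tfrac58h^3x^3+O(h^4),$$
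$$\mathbb Ew^5=-\tfrac{15}2h^3x+O(h^4),\qquad \mathbb Ew^7=O(h^4),$$
$$r=-\tfrac14xw^3-\tfrac18w^4+\tfrac1{48}x^3w^5+\tfrac1{32}x^2w^6+\psi(x)w^7+O(w^8).$$
Here $\psi$ is a polynomial, and the implied constants grow polynomially in $|x|$ and $|w|$. Therefore, when $\langle\cosh x\rangle$ is bounded,
$$\begin{aligned}
m&=-h\delta+\tfrac14h^2M_4+O(h^3),& s^2&=(4hM_2+O(h^2))/d,\\
\sigma^2&:=\operatorname{Var}\Lambda=d\big(\tfrac{15}{16}h^3M_2+O(h^4)\big),&\chi&:=\operatorname{Cov}(\Delta,\Lambda)=-\tfrac32h^2M_2+O(h^3),
\end{aligned}$$
$$\mu:=\mathbb E\Lambda=d\big(\tfrac38h^2\delta+h^3(\tfrac{15}{32}M_2-\tfrac5{16}M_4)+O(h^4)\big).\tag{11}$$
The proposed value of $\delta_4$ has mean $(1-2h)\delta_4+O(h^2)$.

For $b\in\{1,2\}$, we have $\mathbb E\cosh bw=e^{b^2h/2}$. Also, $\mathbb E\sinh bw$ has sign opposite to $x$ and magnitude at least $c\min(h|x|,\sqrt h)$. For small $h$, this gives
$$\mathbb E\cosh b(x+w)\le(1-h)\cosh bx+Ch.\tag{12}$$

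**Step 2: localization.** Fix a large $K$, and then a small $\eta$. The constants $c,C$ below depend on neither. Put
$$\theta_t=\sum_{n<t}h_n,\qquad \underline h=d^{-1/3}\ell^{-2},\qquad \epsilon_d=\ell^3d^{-1/3}.$$
The *accumulated noise* of a statistic is its initial absolute deviation from its mean, plus the absolute deviations of its past proposed values from their conditional means.

Let $\tau'$ be the first time that $t=\tau$, or $\theta_t>K\ell$, or one of the following fails for some chain:

1. $e^{-\gamma_0}\underline h\le h_t\le\eta$;
2. $\langle\cosh2x\rangle\le d^{1/10}$;
3. the accumulated noise is at most $\epsilon_d$ for $\delta$ and $\delta_4$, and at most $1$ for $\langle\cosh x\rangle$.

Note that $\tau'\le CK\ell^3d^{1/3}$. Before $\tau'$, (12) and condition 3 give $\langle\cosh x\rangle\le C$.

While $M_2\ge1/2$, the mean update of $\delta$ is $(1-h)\delta$ plus a term of at least $ch^2$. Its initial mean is positive. Comparing the linear recursions for $\delta$ and $\delta_4$ therefore gives, by induction,
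$$\delta\ge-\epsilon_d,\qquad|\delta_4|\le C(|\delta|+\epsilon_d).\tag{13}$$

Since $\sum_{t<\tau'}\sqrt{h_t/d}\le CK\ell^2d^{-1/3}$, Markov's inequality shows that condition 3 fails with probability $o(1)$. For $\langle\cosh x\rangle$, the one-step variance is at most $Chd^{-9/10}$ by condition 2.

Deleting $r_i$ from $\Lambda$ makes $\alpha$ independent of $w_i$ and changes it by at most $|r_i|\le w_i^2/2$. By (12), the drift of $\langle\cosh2x\rangle$ is then at most $Ch+Ch^{3/2}\langle\cosh2x\rangle$. The maximal inequality for nonnegative supermartingales gives $\langle\cosh2x\rangle\le\ell^2e^{C\sqrt\eta K\ell}$ up to $\tau'$, w.h.p. So condition 2 holds w.h.p. when $\eta$ is small.

Before $\tau'$, we have $|x_i|\le C\ell$ and $|r_i|\le C|w_i|^3(|x_i|+|w_i|)$. Truncating at $|w_i|\le\ell\sqrt h$ and applying Bernstein's inequality gives
$$\mathbb P(|\Lambda-\mu|>\ell\sigma)\le e^{-c\ell^2}.\tag{14}$$
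If $h\le\underline h$, then (11) and (13) give $\mu\ge-o(1)$ and $\ell\sigma=o(1)$. So $h$ increases, and the lower bound in condition 1 holds w.h.p.

**Step 3: drift.** We show that, before $\tau'$, each chain satisfies
$$\mathbb E_tV_{t+1}-V_t\le-\tfrac12hV_t\,\mathbb E_t\alpha+ChD^2/\ell.\tag{15}$$
If $h>8\delta_++\ell d^{-1/3}$, then $\mu\le-cdh^3$. By (14), $\mathbb E_t\alpha\le e^{-c\ell^2}$, which suffices. Otherwise, if $\delta\le d^{-1/2}$, the argument of Lemma 2 gives $\mathbb E_tV_{t+1}\le C\ell^3h/d$, which also suffices.

In the remaining case, (13) shows that $R=|\delta|+|\delta_4|+h$ satisfies $hR\le(C\eta+o(1))\delta$. With $k$ as in Lemma 3, Step 1 gives
$$m+\chi/2=-h\delta+O(h^2R),\qquad-\chi k/2=\tfrac35h\delta+O(h^2R).$$
By Lemma 3, the Gaussian approximation to $\mathbb E_t[\Delta\alpha]$ is at most $-Ph\delta/3$.

The squared correlation of $\Delta$ and $\Lambda$ is $3/5+O(h)$, so Bentkus's bound applies with $\varepsilon=Cd^{-1/2}$. Write $\alpha$ as a mixture of indicators $\mathbf 1\{\Lambda\ge y\}$ and integrate the tails of $\Delta-m$. This gives $\mathbb E_t\alpha=P+O(d^{-1/2})$. It also bounds the error in $\mathbb E_t[\Delta\alpha]$ by
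$$C|m|d^{-1/2}+C\int_0^\infty\min\{d^{-1/2},s^2/z^2\}\,dz\le C|m|d^{-1/2}+Csd^{-1/4}\le h\delta\,d^{-1/20}.$$
Finally, $\mathbb E_t[\Delta^2\alpha]\le2m^2\mathbb E_t\alpha+2s^2\le C\eta hV\,\mathbb E_t\alpha+C\ell^3h/d$. These bounds prove (15).

Summing (15) gives $\mathbb E\sum_{t<\tau'}h_tV_t\,\mathbb E_t\alpha\le C(1+K)$. When $h\ge\eta/2$, each chain has either $V\ge c\eta^2$ or $\mathbb E_t\alpha\le e^{-c\ell^2}$. Thus $\sum_{t<\tau'}\bar\alpha_t\mathbf 1\{h_t\ge\eta/2\}$ has bounded expectation.

By the time $h$ can reach $\eta/2$, the gain is $o(1)$. Climbing on to $\eta$ would require this sum to diverge. So the upper bound in condition 1 also holds w.h.p.

**Step 4: conclusion.** At a live step, some chain $j$ has $\mathbb E_t\alpha_j\ge a/2$. Then $h\le8D+\ell d^{-1/3}$ and $\mu_j\ge-C(1+\sqrt{dh^3})$. If $\delta_j<D/2$, then (11) and (13) show that the highest chain has $\mu\ge\mu_j$. Normal approximation gives $\mathbb E_t\alpha\ge c$ for that chain.

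In either case, some chain with $\delta\ge D/2$ has $\mathbb E_t\alpha\ge c$. By (15) and concavity, the drift of $\log(1+dW)$ is at most $-ch\mathbf 1_{\rm live}+Ch/\ell$.

Rule (1) gives $h_t(\bar\alpha_t-a)\ge\gamma_t^{-1}(h_{t+1}-h_t)-C\gamma_th_t$. Both $\gamma_t$ and $\gamma_t^{-1}-\gamma_{t-1}^{-1}$ tend to zero, so summation by parts gives
$$\sum_{t<\tau'}h_t(\bar\alpha_t-a)\ge-C-\tfrac a4\theta_{\tau'}.$$
Hence $\mathbb E\sum_{t<\tau'}h_t\mathbf 1_{\rm live}\ge\frac a4\mathbb E\theta_{\tau'}-C$. The drift bound now yields $\mathbb E\theta_{\tau'}\le C\ell$. Therefore $\mathbb P(\tau'\ne\tau)\le C/K+o(1)$. Since $\tau'\le CK\ell^3d^{1/3}$ and $K$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Theorem 4

Work on the event that all chains are good. Put $\nu=\lambda-1$, so $\langle\nu\rangle=0$ and $\langle\nu^2\rangle=\omega$. Initially $g=\omega+o(\omega)$ and $\mathcal E=-\omega+o(\omega)$.

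**Step 1: reduction to two variables.** Suppose $h\le10\omega$ so far. Write $\bar v-1=\nu\Pi+z$, where $\Pi$ is the product of $\beta^2$ over the chain's accepted steps. The term $z$ starts at zero and is updated to $\beta^2z+h^2\lambda p/4$.

Differentiating these recursions in $\lambda$ shows that $\Pi$ and $z$ have $C^1$ norms $O(1)$ and $O(\omega)$. Since $\langle\nu\rangle=0$, any $\phi$ of bounded $C^1$ norm satisfies
$$\langle\phi\,(\bar v-1)\rangle=O(\omega),\qquad\langle\phi\nu z\rangle=O(\omega^2).$$
Put $y=\langle\lambda\nu^2\Pi\rangle$ and $Q=g+y$. Then (6) and the identity $\lambda-\lambda^{-1}=\nu(1+\lambda^{-1})$ give
$$\Delta=L^2h\big\{h/4-Q+O(\omega^2+\|e\|+\ell/\sqrt{dh})\big\},\qquad \mathcal E=g-2y+o(\omega).\tag{16}$$
The variable $y$ is nonincreasing. Uniformly in time, $y=\omega(e^{-\theta}+o(1))$, where $\theta$ now denotes the sum of $L^2h$ over the chain's accepted steps.

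**Step 2: the step size follows $4Q$.** Let $B_t$ be the minimum of $Q$ over all chains and all times up to $t$. During the first $C\ell^2$ steps, $Q=(2+o(1))\omega$, and the error in braces in (16) is $o(\gamma_t\omega)$. All chains thus accept until $h_t>4e^{-\gamma_t}B_t$. This occurs at a time $t_1\le C\ell^2$ with $t_1\to\infty$.

From then on, argue by induction while $t\le T$ and $B_t\ge\omega/4$. By (5) and $\omega\ge d^{-1/5}$, the error in braces is $O(\ell\omega^2)=o(\gamma_t\omega)$. The argument of Step 4 in B.2, with barrier $4B_t$, gives
$$h_t/4\ge e^{-2\gamma_t}B_t.\tag{17}$$
Upward moves of $g$ total $O(T\ell/(\omega d))=o(\omega)$. Hence $g\le\omega+o(\omega)$ and $Q\le2\omega+o(\omega)$. All chains reject when $h\ge9\omega$, which maintains $h\le10\omega$.

**Step 3: $y$ decays while $g$ is conserved.** Fix a large $\Theta$, and let $t_2$ be the first time that some chain has $\theta\ge\Theta$. Let $\Gamma_t$ be the running maximum of $|g-\omega|$ over all chains.

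By (16), if $Q_j>Q_k+C\ell\omega^2$, then chain $j$ accepts whenever chain $k$ does. Thus $\omega(e^{-\theta_j}-e^{-\theta_k})$ cannot increase while it exceeds $2\Gamma_t+o(\omega)$. One step changes it by $O(\omega^2)$. Also, each $Q_k$ is nonincreasing up to a total error of $o(\omega)$. Consequently
$$Q_j-B_t\le4\Gamma_t+o(\omega).$$

By (16) and (17), an accepted move lowers $g$ by at most $L^2h(4\Gamma_t+o(\omega))$. Before $t_2$, the sum of $L^2h$ over steps with an acceptance is at most $N(\Theta+1)$. Grönwall's inequality gives $\Gamma_{\min(t_2,T)}=o(\omega)$.

W.h.p. $t_2\le T$. Otherwise $h\ge\omega$ on $[t_1,T]$, and there would be only $O(1/\omega)$ acceptances. But (7) and the martingale variance bound give $(a+o(1))NT\gg1/\omega$ acceptances. At time $t_2$, we therefore have $B\ge\omega-o(\omega)$, and every chain has $y\le\omega e^{-\Theta}+o(\omega)$.

**Step 4: the plateau.** By (16) and (17), an accepted move satisfies
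$$Q_{\rm new}\ge B_t-C\gamma_t\omega^2-(y-y_{\rm new}).$$
Summing from $t_2$ to any $t\le T$ gives
$$B_t\ge\omega-N\omega e^{-\Theta}-C\omega^2\sqrt T-o(\omega).$$
Since $\omega\sqrt T\to0$, this maintains $B_t\ge\omega/4$ for large $\Theta$ and closes the induction.

Combining this with $g=Q-y\le\omega+o(\omega)$ and (16), we obtain
$$\mathcal E_j^{(T)}=\omega\big(1+O(e^{-\Theta})+o(1)\big).$$
As $\Theta$ is arbitrary, the theorem follows. ∎
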